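\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\QX}{Q_X}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\GMI}{\mathrm{GMI}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\allowdisplaybreaks

\title{A Short Proof of the Square-Root Penalty\\ for a Class of Mismatched Compound Channels\\ with Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patel, Molina and Guill\'en i F\`abregas expanded the worst-case LM rate and generalized mutual information over a relative entropy ball of small radius $r$ centered at the decoding metric. We give a short proof of their theorem under its original hypotheses, namely finite alphabets and a strictly positive metric. The proof evaluates one explicit channel and one choice of the dual parameters, and uses no minimax theorem and no Lagrange multipliers. It also replaces the $o(\sqrt r)$ remainder by an explicit $O(r)$ bound that holds at every radius and does not depend on the dual parameters. The same method proves their expansion of the worst-case Gallager functions. For continuous alphabets the method applies under boundedness assumptions, and a Gaussian example shows that the rate expansion can fail without them.
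\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A receiver that decodes with an estimate of the channel law is a mismatched decoder \cite{Foundations}, and one would like to know how much rate a small estimation error can cost. Patel, Molina and Guill\'en i F\`abregas \cite{PMG} studied this question for channels within relative entropy $r$ of the estimate. Their main result \cite[Th.~1]{PMG} identifies a worst-case penalty proportional to $\sqrt r$, whose coefficient is given by a conditional variance of the information density. This paper derives that result from $\log z\le z-1$, Taylor's theorem for the logarithm and the Cauchy--Schwarz inequality.

\subsection{Notation}
The alphabets $\Xc$ and $\Yc$ are finite except in Section~\ref{sec:cont}. We fix an input distribution $\QX$ and a channel estimate $\Wh(y|x)>0$. Inputs of probability zero enter none of the quantities below and are discarded. Expectation under $\QX\times W$ is written $\EX_W$, and $\EX$ without a subscript always refers to $\QX\times\Wh$. For a real function $f$ on $\Xc\times\Yc$, let
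\begin{gather}
f^\circ(x,y)\triangleq f(x,y)-\EX[f|X=x],\\
V(f)\triangleq\EX[(f^\circ)^2],\qquad b(f)\triangleq\max_{x,y}|f^\circ(x,y)|.
\end{gather}
Thus $V(f)$ is the average conditional variance of $f$ given $X$. Logarithms are natural. Minima over channels may be read as infima, since attainment is never used.

\subsection{Problem Setup}
Communication takes place over a discrete memoryless channel $W$, and the decoder selects the codeword that maximizes $\prod_k\Wh(y_k|x_k)$. As in \cite[Def.~1]{PMG}, all that is known about $W$ is that it belongs to
\begin{equation}\label{eq:ball}
\Bc\triangleq\big\{W\colon D(\Wh\|W|\QX)\le r\big\},
\end{equation}
where $D(\Wh\|W|\QX)\triangleq\EX[\log(\Wh(Y|X)/W(Y|X))]$.

\subsection{Overview of Achievable Rates}
For $s\ge0$ and $a\colon\Xc\to\mathbb R$, the mismatched information density is
\begin{equation}\label{eq:isa}
i_{s,a}(x,y)\triangleq\log\frac{\Wh(y|x)^se^{a(x)}}{\sum_{\bar x}\QX(\bar x)\Wh(y|\bar x)^se^{a(\bar x)}}.
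\end{equation}
Constant-composition codes achieve the LM rate \cite{Hui,CK}, and i.i.d.\ codes achieve the generalized mutual information (GMI) \cite{KS}. In dual form \cite{Foundations}, their worst-case values are
\begin{align}
\underline I_{\LM}(r)&\triangleq\min_{W\in\Bc}\ \sup_{s\ge0,\,a(\cdot)}\EX_W[i_{s,a}],\label{eq:LM}\\
\underline I_{\GMI}(r)&\triangleq\min_{W\in\Bc}\ \sup_{s\ge0}\ \EX_W[i_{s,0}].\label{eq:GMI}
\end{align}
With $I_{s,a}\triangleq\EX[i_{s,a}]$ and $V_{s,a}\triangleq V(i_{s,a})$, define
\begin{align}
\tilde I_{\LM}(r)&\triangleq\sup_{s\ge0,\,a(\cdot)}\Big\{I_{s,a}-\sqrt{2rV_{s,a}}\Big\},\label{eq:LMt}\\
\tilde I_{\GMI}(r)&\triangleq\sup_{s\ge0}\Big\{I_{s,0}-\sqrt{2rV_{s,0}}\Big\}.\label{eq:GMIt}
\end{align}
Theorem~1 of \cite{PMG} states that, for small $r$, the rates \eqref{eq:LM}--\eqref{eq:GMI} equal \eqref{eq:LMt}--\eqref{eq:GMIt} with a term $o(\sqrt r)$ added inside the braces.

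\subsection{Overview of Earlier Arguments}
The only earlier proof we know is that of \cite[App.~A]{PMG}. It exchanges the optimizations in \eqref{eq:LM} by a minimax theorem and approximates relative entropy by a quadratic form, following \cite{BZ}. The approximation error is treated as a constant and transferred to the objective through a Lagrange multiplier. The KKT conditions are then solved, and the non-negativity of the solution is examined separately. The remainder is obtained for fixed $(s,a)$, whereas the supremum runs over an unbounded set.

For a single linear objective, expansions of this type are well known in robust optimization; see Lam \cite{Lam} and Duchi, Glynn and Namkoong \cite{DGN}. The latter also give uniform versions, for instance for Lipschitz losses on a compact parameter set. Non-asymptotic bounds in terms of variance and range appear in Talebi and Maillard \cite[Sec.~4]{TM}. Lemma~\ref{lem:linear} below is a statement of the same kind with the input marginal held fixed. None of these results is used in our proofs.

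\subsection{Contributions and Paper Outline}
Our contribution is a proof in which the optimization over the ball is never solved. It is organized as follows.
\begin{enumerate}
\item Section~\ref{sec:ball} treats linear objectives by perturbing $\Wh$ in two opposite directions. One perturbation is a nearly worst channel, and the other certifies that no channel in $\Bc$ is much worse.
\item Section~\ref{sec:rates} shows that the four quantities \eqref{eq:LM}--\eqref{eq:GMIt} lie in one interval of length $O(r)$, which gives \cite[Th.~1]{PMG}. The linear case is needed only at $(s,a)=(1,0)$, because one inequality controls all other parameters at once.
\item Section~\ref{sec:exp} obtains \cite[Th.~2]{PMG}, on Gallager functions, in the same way and also with an $O(r)$ remainder.
\item Section~\ref{sec:cont} recovers the continuous-alphabet statement \cite[Th.~3]{PMG} only under boundedness assumptions, and shows that it is false without some restriction.
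\end{enumerate}
The complete proof of the main theorem consists of Section~\ref{sec:ball} and Appendix~\ref{app:rates}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small Mismatch: Linear Objectives}\label{sec:ball}
We describe a channel $W$ by its \emph{ratio} $L(x,y)\triangleq W(y|x)/\Wh(y|x)$. The ratios of channels are exactly the functions $L\ge0$ with $\EX[L|X]=1$, and $W\in\Bc$ means that $L>0$ and $\EX[\log L]\ge-r$. Since $L-1$ has zero conditional mean,
\begin{equation}\label{eq:shift}
\EX_W[f]-\EX[f]=\EX[(L-1)f^\circ].
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
\big|\EX_W[f]-\EX[f]\big|\le\sqrt{\EX[(L-1)^2]\,V(f)}.
\end{equation}
Moreover, by $z-1\ge\log z$, the ratios $L,L'$ of any two channels in $\Bc$ satisfy
\begin{align}
\EX[(L-1)(L'-1)]&=\EX[LL'-1]\nonumber\\
&\ge\EX[\log L]+\EX[\log L']\ge-2r.\label{eq:pair}
\end{align}
This is a symmetric form of the easy half of the duality used in empirical likelihood \cite{Owen} and by Honda and Takemura \cite{HT}. It spares us from approximating relative entropy across the ball.

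\begin{lemma}\label{lem:linear}
Let $f\colon\Xc\times\Yc\to\mathbb R$ and $r\ge0$, and write $V=V(f)$ and $b=b(f)$. Every $W\in\Bc$ satisfies
\begin{equation}\label{eq:lower}
\EX_W[f]\ge\EX[f]-\sqrt{2rV}-2br,
\end{equation}
and some $W^*\in\Bc$, with ratio $L^*$, satisfies
\begin{gather}
\EX_{W^*}[f]\le\EX[f]-\sqrt{2rV}+2br,\label{eq:upper}\\
\EX[(L^*-1)^2]\le2r,\qquad \EX[(L^*-1)^2/L^*]\le2r.\label{eq:chi}
\end{gather}
\end{lemma}
\begin{proof}
If $r=0$ then $\Bc=\{\Wh\}$, and if $V=0$ then $f^\circ=0$. In both cases $\EX_W[f]=\EX[f]$ on $\Bc$, and we take $W^*=\Wh$. Otherwise let $\kappa\triangleq\sqrt{V/(2r)}$, so that $\sqrt{2rV}=2r\kappa$, and set
\begin{equation}
L_\pm\triangleq1\pm\frac{f^\circ}{\kappa+b},\qquad\gamma\triangleq\frac{\kappa}{\kappa+b}\in(0,1).
\end{equation}
Then $\EX[L_\pm|X]=1$, and
\begin{equation}\label{eq:Lpm}
L_\pm\ge\gamma,\qquad\EX[(L_\pm-1)^2]=2r\gamma^2.
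\end{equation}
Taylor's theorem gives $\log z\ge z-1-(z-1)^2/(2\gamma^2)$ for $z\ge\gamma$. Hence $\EX[\log L_\pm]\ge-r$, and both $L_+$ and $L_-$ are ratios of channels in $\Bc$.

For any $W\in\Bc$, applying \eqref{eq:shift} and then \eqref{eq:pair} with $L'=L_+$ yields
\begin{align}
\EX_W[f]-\EX[f]&=(\kappa+b)\,\EX[(L-1)(L_+-1)]\nonumber\\
&\ge-2r(\kappa+b),
\end{align}
which is \eqref{eq:lower}. For $L^*\triangleq L_-$, \eqref{eq:shift} yields
\begin{equation}
\EX_{W^*}[f]-\EX[f]=-\frac{2r\kappa^2}{\kappa+b}\le-2r(\kappa-b),
\end{equation}
which is \eqref{eq:upper}. Both bounds in \eqref{eq:chi} follow from \eqref{eq:Lpm}.
\end{proof}

The channel $W^*$ is the one found in \cite[Eq.~(36)]{PMG} for a chi-squared ball, with its perturbation shortened by the factor $\gamma$. This shortening, familiar from the proof of Bernstein's inequality \cite[Ch.~2]{BLM}, makes it a positive channel in $\Bc$ at every radius. The second bound in \eqref{eq:chi} is needed only for error exponents.

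%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Achievable Rates}\label{sec:rates}
Let $i\triangleq i_{1,0}$ be the information density of the estimated channel, so that $I_{1,0}$ is its mutual information, and let
\begin{equation}
J(r)\triangleq I_{1,0}-\sqrt{2rV_{1,0}}.
\end{equation}

\begin{theorem}\label{th:rates}
Let the alphabets be finite, let $\Wh>0$, and put $b=b(i)$. For every $r\ge0$, each of $\underline I_{\LM}(r)$, $\underline I_{\GMI}(r)$, $\tilde I_{\LM}(r)$ and $\tilde I_{\GMI}(r)$ lies in
\begin{equation}\label{eq:interval}
\big[\,J(r)-2br,\ J(r)+2(b+1)r\,\big].
\end{equation}
Consequently,
\begin{align}
\underline I_{\LM}(r)&=\sup_{s\ge0,\,a(\cdot)}\Big\{I_{s,a}-\sqrt{2rV_{s,a}}+\Delta_1(r)\Big\},\label{eq:mainLM}\\
\underline I_{\GMI}(r)&=\sup_{s\ge0}\Big\{I_{s,0}-\sqrt{2rV_{s,0}}+\Delta_2(r)\Big\},\label{eq:mainGMI}
\end{align}
where $\Delta_1(r)$ and $\Delta_2(r)$ do not depend on $(s,a)$ and are at most $(4b+2)r$ in absolute value.
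\end{theorem}
\begin{proof}
See Appendix~\ref{app:rates}. There we apply Lemma~\ref{lem:linear} to $f=i$ and show that, on the channel $W^*$, no pair $(s,a)$ improves on $(1,0)$ by more than $2r$.
\end{proof}

Equations \eqref{eq:mainLM}--\eqref{eq:mainGMI} are \cite[Th.~1]{PMG} with $O(r)$ in place of $o(\sqrt r)$. We add three comments.
\begin{enumerate}
\item \textit{Order of the optimizations.} For fixed $(s,a)$, Lemma~\ref{lem:linear} also gives $\min_{W\in\Bc}\EX_W[i_{s,a}]=I_{s,a}-\sqrt{2rV_{s,a}}+O(r)$, which is the intermediate expansion of \cite[App.~A]{PMG}. The supremum of these minima is between $\min_{W\in\Bc}\EX_W[i]$ and $\underline I_{\LM}(r)$, so it too lies in \eqref{eq:interval}.

\item \textit{Uniformity in the input distribution.} With $w\triangleq\min_{x,y}\Wh(y|x)$ we have $|i|\le\log(1/w)$, and so $b\le2\log(1/w)$ for every $\QX$. The $O(r)$ remainder therefore survives maximization over $\QX$.

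\item \textit{Matched decoding.} The smallest mutual information over $\Bc$ also lies in \eqref{eq:interval}. It is at least $\underline I_{\LM}(r)$, and it is at most the right endpoint because \eqref{eq:gibbs} below applies to the information density of $W^*$. This confirms, to within $O(r)$, the agreement observed numerically in \cite[Sec.~III-C]{PMG}.
\end{enumerate}

\subsection{Example: Binary Symmetric $\Wh$ and Equiprobable $\QX$}
Let $\Wh$ have crossover probability $\delta\in(0,\frac12)$, and put $\ell=\log\frac{1-\delta}{\delta}$. Then $i^\circ$ equals $\delta\ell$ if $y=x$ and $-(1-\delta)\ell$ otherwise. Hence $b=(1-\delta)\ell$ and
\begin{equation}
J(r)=\log2-H_2(\delta)-\ell\sqrt{2r\delta(1-\delta)},
\end{equation}
where $H_2$ is the binary entropy. For $r>0$, the channel $W^*$ is binary symmetric with crossover probability $(2-\gamma)\delta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
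\section{Error Exponents}\label{sec:exp}
Fix $\rho\in[0,1]$. For $s\ge0$ and functions $a,\bar a$ on $\Xc$, the mismatched exponent density is
\begin{equation}\label{eq:eps}
\eps_{s,a,\bar a}(x,y)\triangleq\bigg(\frac{\sum_{\bar x}\QX(\bar x)\Wh(y|\bar x)^se^{\bar a(\bar x)}}{\Wh(y|x)^se^{a(x)}}\bigg)^{\rho}.
\end{equation}
For i.i.d.\ codes, let $\Ec$ be the set of these densities with $a=\bar a=0$. For constant-composition codes, let $\Ec$ be the set of those with $\EX[a(X)]=\EX[\bar a(X)]=0$. The latter is the two-cost family of \cite{SMG} used in \cite[Eq.~(60)]{PMG}: there $a$ and $\bar a$ are linear combinations of two freely chosen centered costs, and thus form an arbitrary zero-mean pair.

For either ensemble, the worst-case Gallager function and its approximation in \cite[Th.~2]{PMG} are
\begin{align}
\underline E_0(\rho,r)&\triangleq\min_{W\in\Bc}\ \sup_{\eps\in\Ec}\ -\log\EX_W[\eps],\\
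\tilde E_0(\rho,r)&\triangleq\sup_{\eps\in\Ec}\Bigg\{-\log\EX[\eps]\nonumber\\
&\qquad\qquad-\log\Bigg(1+\sqrt{\frac{2rV(\eps)}{\EX[\eps]^2}}\Bigg)\Bigg\}.\label{eq:E0t}
\end{align}

\begin{theorem}\label{th:exp}
Let the alphabets be finite, let $\Wh>0$, and put $p\triangleq\min_{x,y}\QX(x)\Wh(y|x)>0$. For both ensembles, every $\rho\in[0,1]$ and every $r\ge0$,
\begin{equation}
\big|\underline E_0(\rho,r)-\tilde E_0(\rho,r)\big|\le 6r/p.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exp}. The role of $i$ is played by a density that is optimal at $r=0$, whose explicit form is not needed.
\end{proof}

This is \cite[Th.~2]{PMG} with an $O(r)$ remainder that is uniform in $\rho$ and in the dual parameters.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous Alphabets}\label{sec:cont}
Now let $\Xc=\Yc=\mathbb R$, let $\QX$ and $\Wh>0$ be densities, and let $\Bc$ consist of all conditional densities that satisfy the constraint in \eqref{eq:ball}. Sums become integrals and maxima become suprema.

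\subsection{Bounded Information and Exponent Densities}
Lemma~\ref{lem:linear} and its proof remain valid for every bounded $f$, and $0<L^*<2$. The appendices use finite alphabets only to supply such an $f$ and to ensure integrability. They therefore also prove the following.
\begin{enumerate}
\item \textit{Rates.} If $i$ is bounded, Theorem~\ref{th:rates} holds with the suprema taken over any set of pairs $(s,a)$ that contains $(1,0)$ and on which $\EX[i_{s,a}^2]<\infty$. Undefined expectations are omitted from \eqref{eq:LM}--\eqref{eq:GMI}. Cost-constrained coding corresponds to taking $a$ to be a linear combination of the costs.

\item \textit{Gallager functions.} Let $(s,a,\bar a)$ range over a convex set on which \eqref{eq:eps} is finite. If $\EX[\eps]$ attains its minimum at a bounded density $\eps_*$, Theorem~\ref{th:exp} holds with $\sup\eps_*/\EX[\eps_*]$ in place of $1/p$. Terms of \eqref{eq:E0t} with infinite $\EX[\eps]$ or $V(\eps)$ count as $-\infty$.
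\end{enumerate}

\subsection{Example: Gaussian Codebooks and Nearest Neighbor Decoding}
Let $\QX=\mathcal N(0,P)$ with $P>0$, let $\Wh(\cdot|x)=\mathcal N(x,1)$, and fix $r>0$. Following the contamination idea of Bahadur and Savage \cite{BS}, let $W$ add independent noise with law
\begin{equation}
e^{-r}\mathcal N(0,1)+(1-e^{-r})\,\mathcal N(0,K).
\end{equation}
Then $L\ge e^{-r}$, so $W\in\Bc$ for every $K>0$. With noise power $N=e^{-r}+(1-e^{-r})K$,
\begin{equation}
\EX_W[i_{s,0}]=\frac12\log(1+sP)+\frac{sP(1-sN)}{2(1+sP)}.
\end{equation}
The derivative in $s$ has the sign of $1-sN$. The GMI is thus $\frac12\log(1+P/N)$, in agreement with Lapidoth \cite{Lapidoth}. Letting $K\to\infty$ gives $\underline I_{\GMI}(r)=0$ for every $r>0$.

On the other hand, $i$ is a quadratic polynomial, so $V_{1,0}<\infty$ and the term $s=1$ of \eqref{eq:GMIt} tends to $\frac12\log(1+P)>0$ as $r\to0$. The GMI expansion in \cite[Th.~3]{PMG} therefore fails whenever the admissible channels include these Gaussian mixtures.

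%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
For finite alphabets and a positive metric, the square-root penalties of \cite{PMG} follow from two facts. Two opposite perturbations of the estimate determine the minimum of a linear objective over the ball to within $O(r)$. On the nearly worst of these channels, re-optimizing the dual parameters gains only $O(r)$. The argument gives explicit remainders at every radius, and it extends to continuous alphabets under the assumptions of Section~\ref{sec:cont}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Proof of Theorem \ref{th:rates}}\label{app:rates}
Let $j$ be any function with $\sum_x\QX(x)e^{j(x,y)}=1$ for all $y$. By \eqref{eq:isa}, every $i_{s,a}$ is such a function. We claim that every channel $W$ with ratio $L>0$ satisfies
\begin{equation}\label{eq:gibbs}
\EX_W[j]\le\EX_W[i]+\EX[(L-1)^2].
\end{equation}
This combines the variational inequality for relative entropy \cite[Ch.~4]{BLM} with the bound of relative entropy by chi-squared distance \cite{GS}, and it can be checked directly. Put $h=j-i$. Since $\Wh(y|x)e^{-i(x,y)}$ is the probability of $y$ under $\QX\times\Wh$, we have $\EX[e^h]=1$. By $\log z\le z-1$,
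\begin{align}
Lh&=L\log(e^h/L)+L\log L\nonumber\\
&\le(e^h-L)+L(L-1)=e^h-1+(L-1)^2.
\end{align}
Taking expectations gives \eqref{eq:gibbs}.

Now apply Lemma~\ref{lem:linear} to $f=i$. Choosing $(s,a)=(1,0)$ in \eqref{eq:LM}--\eqref{eq:GMIt} and using \eqref{eq:lower} shows that all four quantities are at least $J(r)-2br$.

In the other direction, $\EX[(L^*-1)^2]\le2r$ by \eqref{eq:chi}. So \eqref{eq:CS}, \eqref{eq:gibbs} and \eqref{eq:upper}, in this order, give for every $(s,a)$
\begin{align}
I_{s,a}-\sqrt{2rV_{s,a}}&\le\EX_{W^*}[i_{s,a}]\nonumber\\
&\le\EX_{W^*}[i]+2r\nonumber\\
&\le J(r)+2(b+1)r.
\end{align}
The channel $W^*$ belongs to $\Bc$ and does not depend on $(s,a)$. Taking suprema thus shows that all four quantities are at most $J(r)+2(b+1)r$.

Finally, \eqref{eq:mainLM}--\eqref{eq:mainGMI} hold with $\Delta_1=\underline I_{\LM}-\tilde I_{\LM}$ and $\Delta_2=\underline I_{\GMI}-\tilde I_{\GMI}$, and the interval \eqref{eq:interval} has length $(4b+2)r$.\hfill$\square$

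\section{Proof of Theorem \ref{th:exp}}\label{app:exp}
We have $\underline E_0=-\log G$ and $\tilde E_0=-\log\tilde G$, where
\begin{align}
G&\triangleq\sup_{W\in\Bc}\ \inf_{\eps\in\Ec}\EX_W[\eps],\\
\tilde G&\triangleq\inf_{\eps\in\Ec}\Big\{\EX[\eps]+\sqrt{2rV(\eps)}\Big\}.
\end{align}
Both are at least $m\triangleq\inf_{\eps\in\Ec}\EX[\eps]$, the first because $\Wh\in\Bc$. Also $m>0$, since Jensen's inequality and \eqref{eq:gibbs} with $L=1$ give
\begin{equation}
-\log\EX[\eps_{s,a,\bar a}]\le-\EX[\log\eps_{s,a,\bar a}]=\rho I_{s,\bar a}\le\rho I_{1,0}.
\end{equation}
As $0<\eps\le\EX[\eps]/p$ on $\Xc\times\Yc$, some minimizing sequence $\eps_k\in\Ec$ converges to a function $\eps_*\ge0$. It satisfies $\EX[\eps_*]=m$ and $M\triangleq\max\eps_*\le m/p$.

We first derive the counterpart of \eqref{eq:gibbs}. Let $\eps\in\Ec$. Averaging the parameters of $\eps$ and $\eps_k$ produces a member of $\Ec$ that is at most $\sqrt{\eps\eps_k}$, by the Cauchy--Schwarz inequality in the numerator of \eqref{eq:eps}. Hence $\EX[\sqrt{\eps\eps_k}]\ge m$ and, in the limit, $\EX[\sqrt{\eps\eps_*}]\ge\EX[\eps_*]$. For any channel with ratio $L>0$ we have $L\eps\ge2\sqrt{\eps\eps_*}-\eps_*/L$, and so
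\begin{align}
\EX_W[\eps]&\ge\EX[(2-1/L)\eps_*]\nonumber\\
&=\EX_W[\eps_*]-\EX[\eps_*(L-1)^2/L].\label{eq:amgm}
\end{align}

Now apply Lemma~\ref{lem:linear} to $f=-\eps_*$, for which $b(f)\le M$, and put $A\triangleq m+\sqrt{2rV(\eps_*)}$. Evaluating the infima along $\eps_k\to\eps_*$ and using \eqref{eq:lower} gives
\begin{equation}
\tilde G\le A,\qquad G\le\sup_{W\in\Bc}\EX_W[\eps_*]\le A+2Mr.
\end{equation}
In the other direction, \eqref{eq:CS}, \eqref{eq:amgm} and \eqref{eq:upper}, together with \eqref{eq:chi}, give for every $\eps\in\Ec$
\begin{align}
\EX[\eps]+\sqrt{2rV(\eps)}&\ge\EX_{W^*}[\eps]\nonumber\\
&\ge\EX_{W^*}[\eps_*]-2Mr\ge A-4Mr.
\end{align}
Thus $G$ and $\tilde G$ both lie in $[A-4Mr,\,A+2Mr]$. Since both are at least $m$, we conclude that $|\log G-\log\tilde G|\le6Mr/m\le6r/p$.\hfill$\square$

\end{document}
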